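# Differentially Private Guessing Curves for Accounts of Unequal Value

Claude

*Autonomous unpublished manuscript*

*Or, What a second kind of user costs*

***Abstract*—A password frequency list of $N$ users can be released privately with L1 error $O(\sqrt N)$, and this also bounds the error of the attacker's guessing curve. We determine how far these guarantees extend when users fall into $d$ disjoint classes and one release must serve every valuation of the classes in $[0,1]^d$. Fix $d\ge2$ and $0<\epsilon\le1$, and let $\delta\le\epsilon/10$. Under $(\epsilon,\delta)$-differential privacy, the optimal worst-case error is $\Theta(N^{1/2-1/(d+1)})$ for guessing curves and $\Theta(\sqrt{N\log N})$ for frequency lists. A second class therefore raises the curve error from polylogarithmic to $\Theta(N^{1/6})$ and makes list error $O(\sqrt N)$ impossible. Both lower bounds hold even if account values differ by at most one percent. The upper bounds hold with $\delta=0$. Our optimal curve mechanism is inefficient, but a polynomial-time mechanism comes within a polylogarithmic factor. We also show that the unweighted curves of all unions of about $\log_2N$ disjoint classes require error $\Omega(\sqrt N/\log^{3/2}N)$.**

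## I. Introduction

A password frequency list $f_1\ge f_2\ge\cdots$ records how many users chose each password. Its partial sums $\lambda_\beta=f_1+\cdots+f_\beta$ form the *guessing curve*, which counts the accounts that fall to the best $\beta$ guesses. Blocki, Datta and Bonneau [6] showed how to release the list privately with L1 error $O(\sqrt N/\epsilon)$, when $\epsilon$ is not too small. They chose this metric because it bounds the error of every $\lambda_\beta$. They used their mechanism to publish lists for about fifty groups of Yahoo! users, and explained how such lists predict when a rational attacker stops guessing.

That prediction gives all accounts the same value. Yet the Yahoo! groups distinguish, for example, retail users from other users, and an account with a stored payment card is worth more to an attacker. The publisher does not know how much more, so a release should serve a range of valuations. The same need arises when an analyst reweights demographic classes to model a different population.

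Separate lists do not suffice, even when they are exact. Write $(a,b)$ for a password with $a$ users in the first class and $b$ in the second. The datasets
$$\{(1,2),(2,3),(3,1)\}\quad\text{and}\quad\{(2,1),(3,2),(1,3)\}$$
have the same list for each class and the same overall list. If the two kinds of account are worth $1$ and $1/2$, the best first guess earns $3.5$ in one dataset and $4$ in the other. Scaling up the counts makes this gap $N/24$.

*Contributions:* We find the optimal error of a release that serves all valuations. Table I gives the results. The lower bounds hold for all $\delta\le\epsilon/10$, and the upper bounds hold for $\delta=0$.

| | One class (known) | $d\ge2$ classes, all valuations |
|---|---|---|
| Guessing curves | $\log^{O(1)}N$ [8], [10] | $\Theta(N^{1/2-1/(d+1)})$, Theorems 1 and 4 |
| Frequency lists | $\Theta(\sqrt N)$ [1], [6], [17] | $\Theta(\sqrt{N\log N})$, Theorems 2 and 5 |

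TABLE I: Optimal worst-case error for fixed $d$ and fixed $0<\epsilon\le1$.

The two $\sqrt N$ guarantees of [6] thus behave differently. The list guarantee cannot be kept once there are two classes. The curve guarantee can be improved, by a factor of order exactly $N^{1/(d+1)}$. With logarithmically many classes at most a polylogarithmic improvement remains, even for ordinary unweighted groups (Theorem 3).

## II. Background

### A. Weighted Frequency Lists

Each user belongs to one of $d$ classes. A password is described by a vector $x\in\mathbb Z_{\ge0}^d$ that counts its users in each class. A *dataset* $X$ is a finite multiset of these vectors, with zero vectors ignored. Its size is $\sum_{x\in X}\|x\|_1$, and $\mathcal X_N$ is the set of datasets of size at most $N$. For $d=1$ a dataset is an integer partition.

Given a *valuation* $v\in[0,1]^d$, let $f^v(X)$ list the numbers $v\cdot x$ in decreasing order, followed by zeros. Let $\lambda_\beta(X,v)$ be the sum of its first $\beta$ entries. For $V\subseteq[0,1]^d$ define
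$$\mathbf{curve}_V(X,Y)=\sup_{v\in V}\max_\beta|\lambda_\beta(X,v)-\lambda_\beta(Y,v)|,$$
$$\mathbf{list}_V(X,Y)=\sup_{v\in V}\|f^v(X)-f^v(Y)\|_1 .$$
We omit $V$ when it is $[0,1]^d$.

Both distances can be expressed without sorting. For $t\ge0$ put
$$\rho_x(v,t)=\max\{v\cdot x-t,0\},\qquad \theta_x(v,t)=\mathbf 1[v\cdot x>t],$$
and let $F_X=\sum_{x\in X}\rho_x$ and $\Phi_X=\sum_{x\in X}\theta_x$.

**Fact 1.** *We have*
$$\mathbf{curve}_V(X,Y)=\sup_{v\in V,\,t\ge0}|F_X-F_Y|,\qquad \mathbf{list}_V(X,Y)=\sup_{v\in V}\int_0^\infty|\Phi_X-\Phi_Y|\,dt .$$

*Proof:* Fix $v$. Then $F_X=\max_{\beta\ge0}(\lambda_\beta-\beta t)$ and $\lambda_\beta=\min_{t\ge0}(\beta t+F_X)$, with the minimum attained at $t=f^v_{\beta+1}$. Neither transformation increases uniform distance, which gives the first identity. The second computes the area between two Young diagrams by rows and by columns. ∎

### B. Differential Privacy

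Two datasets are *neighbors* if one arises from the other by adding a user. That is, one vector $x$, possibly zero, becomes $x+e_a$. A mechanism $\mathcal M$ on $\mathcal X_N$ is *$(\epsilon,\delta)$-differentially private* if
$$\Pr[\mathcal M(X)\in S]\le e^\epsilon\Pr[\mathcal M(X')\in S]+\delta$$
for all neighbors $X,X'$ and all events $S$. The bound $N$ is public. We use the standard rules for composition, post-processing and group privacy [11].

We also use the exponential mechanism [20]. Suppose each candidate $h$ in a finite set $\mathcal C$ has a score $s(X,h)$ that changes by at most $2$ between neighbors. Sampling $h$ with probability proportional to $e^{-\epsilon s(X,h)/4}$ is $\epsilon$-differentially private. Except with probability $e^{-\tau}$, the sampled score exceeds the minimum by at most $4(\ln|\mathcal C|+\tau)/\epsilon$.

### C. Goal

A mechanism $\mathcal M:\mathcal X_N\to\mathcal X_N$ has *error $E$* in one of our distances if, for every $X$, its output is within $E$ of $X$ with probability at least $9/10$. Estimates in any other format can be replaced by the dataset that fits them best, which at most doubles the error. Our lower bounds therefore apply to every output format.

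Throughout, $0<\epsilon\le1$, $0\le\delta\le\epsilon/10$ and $w=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. For $0<\eta\le1/2$ we write $V_\eta=[1-\eta,1]^d$. The positive constants $c,C$ may change from line to line. Unless we say otherwise, they depend only on $d$ and $\eta$.

## III. Lower Bounds

### A. Hard Datasets

We hide many bits in a dataset, each in the presence or absence of $w$ users. Lemma 1 says that some output of a private mechanism is consistent with every setting of a constant fraction of these bits.

**Lemma 1.** *Let $|P|=n\ge25$. For $\chi\in\{0,1\}^P$ let $X_\chi\in\mathcal X_N$, where changing a bit from $0$ to $1$ adds $w$ users. Let $\mathcal M$ be $(\epsilon,\delta)$-differentially private, and assign a set $T(Y)\subseteq\{0,1\}^P$ to each output $Y$. Suppose that $\Pr[\chi\in T(\mathcal M(X_\chi))]\ge0.85$ for uniform $\chi$. Then there are $Y$ and $I\subseteq P$ with $|I|\ge n/25$ such that every $\sigma\in\{\pm1\}^I$ is the restriction of $\chi-\chi'$ for some $\chi,\chi'\in T(Y)$.*

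The proofs of all lemmas are in the appendix.

For an integer $Q\ge1$ and a set $P\subseteq\{Q,\ldots,2Q-1\}^d$, let $X_\chi$ contain $w$ copies of $2z+\chi_ze_1$ for each $z\in P$. Its size is at most $4dwQ|P|$. For $u\in\mathbb R^P$ and $t\in\mathbb R$ define
$$\varphi_u(v,t)=\sum_{z\in P}u_z\,\mathbf 1[0\le t-2v\cdot z<v_1].$$
When $u=\chi-\chi'$ we have
$$\Phi_{X_\chi}-\Phi_{X_{\chi'}}=w\varphi_u,\qquad (F_{X_\chi}-F_{X_{\chi'}})(v,t)=w\int_t^\infty\varphi_u(v,s)\,ds. \tag{1}$$

We must show that the terms of $\varphi_u$ cannot cancel for all valuations at once. Put
$$Au(v,t)=\varphi_u(v,t)-\varphi_u(v,t-v_1),\qquad Bu(v,t)=\int_{t-v_1}^t\varphi_u(v,s)\,ds .$$
In the lower bounds, norms of functions refer to the uniform probability measure on $V_\eta$ times Lebesgue measure in $t$.

**Lemma 2.** *For all $Q$, $P$ and $u$, we have $\|Au\|_2\ge c\|u\|_2$ and $\|Bu\|_2\ge c\|u\|_2$. If $d=2$, then also $\|Au\|_2\le C\|u\|_2$.*

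### B. Guessing Curves

**Theorem 1.** *Let $d\ge2$ and $\epsilon N\ge C$. Every $(\epsilon,\delta)$-differentially private mechanism has $\mathbf{curve}_{V_\eta}$ error at least*
$$\frac c\epsilon\,(\epsilon N)^{\frac12-\frac1{d+1}} .$$

*Proof:* Let $Q=\lfloor(N/(4dw))^{1/(d+1)}\rfloor$ and let $P$ be the whole grid, so that every $X_\chi$ lies in $\mathcal X_N$. Suppose the error is $E$, and take $T(Y)=\{\chi:\mathbf{curve}_{V_\eta}(X_\chi,Y)\le E\}$.

Lemma 1 gives two datasets at distance at most $2E$ for which $u=\chi-\chi'$ has $\|u\|_2^2\ge Q^d/25$. Since $\varphi_u$ vanishes for $t<0$, Fact 1 and (1) give $|Bu|\le4E/w$ everywhere. Also, $Bu$ vanishes unless $0\le t\le4dQ$. By Lemma 2,
$$cQ^{d/2}\le\|Bu\|_2\le(4E/w)\sqrt{4dQ}.$$
Hence $E\ge cwQ^{(d-1)/2}$, which is the claim. ∎

### C. Frequency Lists

For lists we use sparse grids at many scales. We will see that a grid holding $N/J$ users forces error of order $\sqrt{wN/J}$. There is room for $J=\Theta(\log(\epsilon N))$ such grids, and their errors add.

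The difficulty is that Lemma 2 controls an L2 norm. The mechanism influences $u$, and it might concentrate $Au$ on a small set to keep the L1 norm low. Lemma 1 lets us prescribe a constant fraction of the entries of $u$, and this is enough to prevent that.

**Lemma 3.** *Let $d=2$, and let $n$ be an integer with $Q\le n\le Q^2$. There is a set $P\subseteq\{Q,\ldots,2Q-1\}^2$ of size $n$ with the following property. For every $I\subseteq P$ with $|I|\ge n/25$, there is $\sigma\in\{\pm1\}^I$ such that every $u\in[-1,1]^P$ extending $\sigma$ has $\|Au\|_1\ge c\sqrt{nQ}$.*

**Theorem 2.** *Let $d\ge2$ and $\epsilon N\ge C$. Every $(\epsilon,\delta)$-differentially private mechanism has $\mathbf{list}_{V_\eta}$ error at least $c\sqrt{N\ln(\epsilon N)/\epsilon}$.*

*Proof:* We place users only in the first two classes and fix the remaining coordinates of $v$ at $1$. Put $J=\lfloor\ln(\epsilon N)/10\rfloor$ and $m=N/(8wJ)$. Since $6\ln4<10$ and $\epsilon N$ is large, we can choose $J$ powers of $4$ in $[m^{1/3},m^{1/2}]$.

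For each chosen power $Q$, the integer $n_Q=\lfloor m/Q\rfloor$ lies in $[Q,Q^2]$ and is at least $25$. Build a hard dataset on the set given by Lemma 3, with independent uniform bits. Each has size at most $8wm=N/J$, so their union $X$ lies in $\mathcal X_N$.

At scale $Q$, the function $\varphi_u$ is supported on $2Q\le t<8Q$. These intervals are disjoint. Hence the quantities
$$\mathrm{err}_Q(X,Y)=\mathbb E_v\int_{2Q}^{8Q}|\Phi_X-\Phi_Y|\,dt$$
sum to at most $\mathbf{list}_{V_\eta}(X,Y)$.

Suppose the error is $E$, let $Y=\mathcal M(X)$, and let $\mathcal G$ be the event that $Y$ is within $E$ of $X$. Some $Q$ has $\mathbb E[\mathrm{err}_Q\mathbf 1_{\mathcal G}]\le E/J$. By Markov's inequality, $\mathrm{err}_Q\le20E/J$ with probability at least $0.9-0.05$. Fix the bits at all other scales so that this remains true.

Let $T(Y)$ consist of the settings of the scale-$Q$ bits for which $\mathrm{err}_Q\le20E/J$. Take $Y$ and $I$ from Lemma 1, then $\sigma$ from Lemma 3, and then $\chi,\chi'\in T(Y)$ whose difference $u$ extends $\sigma$. By (1),
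$$c\sqrt{n_QQ}\le\|Au\|_1\le2\|\varphi_u\|_1\le\frac{80E}{wJ}.$$
Since $n_QQ\ge m/2$, we obtain $E\ge c\sqrt{wJN}$. ∎

### D. Unions of Classes

A valuation in $\{0,1\}^d$ selects an ordinary group of users. The *sizes* of all $2^d$ groups can be released with error $O(d/\epsilon)$, by adding noise to each class size. Their guessing curves cost exponentially more.

**Theorem 3.** *Let $d\ge6$ and $\epsilon N\ge d2^d$. Every $(\epsilon,\delta)$-differentially private mechanism has $\mathbf{curve}_{\{0,1\}^d}$ error at least $2^{d/2}/(60d\epsilon)$. For the largest admissible $d$, this is $\Omega\big(\sqrt{N/\epsilon}\,/\log^{3/2}(\epsilon N)\big)$, with an absolute constant.*

*Proof:* Let $P=\{0,1\}^{d-1}$, and let $X_\chi$ contain $w$ copies of $(\chi_z,z)$ for each $z\in P$. Suppose the error is $E$. As in Theorem 1, we find two datasets at distance at most $2E$ with $\|u\|_2^2\ge2^{d-1}/25$.

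For $v=(1,y)$ with $y\in\{0,1\}^{d-1}$ and integer $t\ge0$, their functions $F$ differ by $w\sum_zu_z\mathbf 1[y\cdot z\ge t]$. For integers $0\le r<d$,
$$(-1)^r=\mathbf 1[r\ge0]+2\sum_{t=1}^{d-1}(-1)^t\,\mathbf 1[r\ge t].$$
Therefore $|\sum_zu_z(-1)^{y\cdot z}|\le4dE/w$ for every $y$. By Parseval's identity, the root mean square of the left side is $\|u\|_2$. Thus $E\ge w2^{(d-1)/2}/(20d)\ge2^{d/2}/(60d\epsilon)$. ∎

## IV. Differentially Private Mechanisms

### A. Optimal Guessing Curves

We estimate $F_X$ in the uniform norm. Adding a user changes $F_X$ by an *edge function* $g_{z,a}=\rho_{z+e_a}-\rho_z$. Since
$$g_{z,a}(v,t)=v_a\int_0^1\mathbf 1[v\cdot z>t-sv_a]\,ds,$$
any finitely supported real coefficients $\mu_z$ satisfy
$$\Big\|\sum_z\mu_zg_{z,a}\Big\|_\infty\le\sup_{\text{halfspaces }H}\Big|\sum_{z\in H}\mu_z\Big|. \tag{2}$$

Let $S_R$ be the convex hull of the functions $\pm g_{z,a}$ with $z\in\{0,\ldots,R\}^d$ and $1\le a\le d$. Its members have norm at most $1$.

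Put $\gamma=\frac12-\frac1{2d}$. Matoušek [18] proved that, for $d\ge2$, any $n$ points of $\mathbb R^d$ have a $\pm1$ coloring whose sum over every halfspace is $O(n^\gamma)$ in absolute value. This gives small covers of $S_R$.

**Lemma 4.** *Let $d\ge2$. For integers $R,m\ge1$ there is a set $\mathcal N(R,m)\subseteq\operatorname{span}S_R$ with $\ln|\mathcal N(R,m)|\le Cm\ln(2+R^d/m)$ such that every member of $S_R$ is within $C_1m^{\gamma-1}$ of it. The constant $C_1$ depends only on $d$.*

Our mechanism splits $F_X$ into pieces according to password popularity. For each piece, it first runs the exponential mechanism over candidate datasets, in the spirit of [6]. The remaining error may be large, but it lies in a known multiple of $S_R$. Later rounds select corrections from a cover of that set. Each round shrinks the multiple at the cost of a small uniform error.

**Theorem 4.** *Let $d\ge2$ and $\epsilon N\ge1$. There is an $\epsilon$-differentially private mechanism with $\mathbf{curve}$ error at most*
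$$\frac{C\ln^3(e/\epsilon)}{\epsilon}\,(\epsilon N)^{\frac12-\frac1{d+1}} .$$

The gap from Theorem 1 does not depend on $N$. The proofs of the theorems in this section are in the appendix.

### B. Optimal Frequency Lists

For lists we use the method of Ghazi et al. [13], which adds noise to each count and then removes the bias. We check that its error bound holds uniformly over valuations.

**Theorem 5.** *For fixed $d$ and $\epsilon$, there is an $\epsilon$-differentially private mechanism with $\mathbf{list}$ error $O(\sqrt{N\log N})$.*

### C. An Efficient Mechanism for Curves

The mechanism of Theorem 4 enumerates exponentially many candidates. We can avoid this by first locating the count vectors approximately and then correcting for their displacements.

**Theorem 6.** *For fixed $d\ge2$ and $\epsilon$, a polynomial-time $\epsilon$-differentially private algorithm outputs a summary from which any $\lambda_\beta(X,v)$ can be estimated in polynomial time. With probability at least $9/10$, all estimates have error at most $N^{1/2-1/(d+1)}\log^{O(1)}N$.*

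## V. Related Work

*a) Frequency Lists:* Following [6], Aldà and Simon [1] proved a lower bound of $\Omega(\sqrt{N/\epsilon})$ for one list. Suresh [22] and Manurangsi [17] established the rate $\sqrt{N\log(1/\epsilon)/\epsilon}$ in the high-privacy regime. For fixed $\epsilon$, all these bounds are $\Theta(\sqrt N)$. Manurangsi's lower bound also sums over scales. It has about $\log(1/\epsilon)$ of them, whereas a second class makes about $\log(\epsilon N)$ available.

Ghazi et al. [13] obtained error $O(\sqrt{N\log N})$ for one list from a noisy histogram with $O(N)$ cells. Theorem 5 uses their variance calculation and the multivariate estimator of Hillebrand et al. [15]. Theorem 2 shows that, for weighted lists, even a trusted curator cannot remove the logarithm.

*b) Partial Sums:* For a single valuation known in advance, the sorted list has L1 sensitivity at most one. The binary tree mechanism [8], [10] then gives the polylogarithmic entry of Table I. Aryanfard et al. [3] proved polynomial lower bounds for simultaneously estimating norms of a frequency vector under continual release. Our bounds concern one release of a static dataset.

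*c) Discrepancy:* Muthukrishnan and Nikolov [21] used discrepancy to bound the error of private halfspace counting on public points with private weights. Theorem 1 follows their strategy, and Theorem 6 reduces to their problem. In our setting the points are private, a user moves a point by one step, and the number of users limits the sum of all coordinates. These features determine our exponent.

The bound on $B$ in Lemma 2 is a form of Alexander's halfspace lower bound [2] for a grid and a narrow cone of directions. We prove it by the classical Fourier method [4]. The rounding in Lemma 4 is that of Lovász, Spencer and Vesztergombi [16]. Matoušek [19] used discrepancy to approximate zonoids, a non-private relative of approximating $F_X$.

*d) Exponential Mechanism:* Theorem 4 draws on selection from a net [7], scores defined by the sensitivity polytope [14], and the use of covers at several scales [5]. Fitzsimons [12] and Zou [23] recently obtained square-root error for general statistical queries with $\delta=0$. Theorem 4 needs the geometry of halfspaces to go below that rate.

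## VI. Conclusions and Future Work

For fixed $d$ and $\epsilon$, we determined the optimal error of weighted guessing curves and weighted frequency lists up to constant factors. The dependence on $\epsilon$ remains open within a factor $\ln^3(e/\epsilon)$ for curves, and we have not optimized it in the upper bound for lists. We also do not know whether the exact curve rate can be attained in polynomial time. Finally, our lower bounds use constructed datasets. Real password data may allow smaller error, as the experiments of [6] suggest for a single list.

## Appendix

**Reminder of Lemma 1.** *If $\chi\in T(\mathcal M(X_\chi))$ with probability at least $0.85$, then differences of members of some $T(Y)$ realize all sign patterns on a set of at least $n/25$ coordinates.*

*Proof of Lemma 1.* By group privacy, each bit is protected with parameters $(1,\delta')$, where
$$\delta'=\delta\,\frac{e^{w\epsilon}-1}{e^\epsilon-1}\le\frac{e-1}{10}.$$
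Fix all bits except $\chi_z$. The two error probabilities of any test for $\chi_z$ satisfy $1-p_0\le ep_1+\delta'$ and $1-p_1\le ep_0+\delta'$. Their average is therefore at least $(1-\delta')/(1+e)>0.22$.

Let $Y=\mathcal M(X_\chi)$. Binary entropy satisfies $h_2(p)\ge2\min\{p,1-p\}$, so $H(\chi_z\mid Y,\chi_{-z})\ge0.44$. The chain rule gives $H(\chi\mid Y)\ge0.44n$. On the other hand, conditioning on whether $\chi\in T(Y)$ gives
$$H(\chi\mid Y)\le1+0.15n+\max_Y\log_2|T(Y)|.$$
Hence some $T(Y)$ has at least $2^{0.29n-1}\ge2^{n/4}$ members.

We have $\sum_{i\le n/25}\binom ni\le2^{h_2(0.04)n}<2^{n/4}$. By the Sauer–Shelah lemma, $T(Y)$ realizes every binary pattern on some set $I$ with $|I|\ge n/25$. Given $\sigma$, choose $\chi$ and $\chi'$ with restrictions $(1+\sigma)/2$ and $(1-\sigma)/2$. □

**Reminder of Lemma 2.** *Both $\|Au\|_2$ and $\|Bu\|_2$ are at least $c\|u\|_2$. For $d=2$, $\|Au\|_2\le C\|u\|_2$.*

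*Proof of Lemma 2.* Let $\hat u(\xi)=\sum_zu_ze^{-2i\xi\cdot z}$. This function has period $\pi$ in each coordinate, and its mean square over any axis-parallel cube of side $\pi$ is $\|u\|_2^2$.

The Fourier transform of $Au(v,\cdot)$ at $\omega$ has modulus $4|\hat u(\omega v)|\sin^2(\omega v_1/2)/|\omega|$. Also $\partial_tBu=Au$. Put $q(\omega)=\mathbb E_v\big[|\hat u(\omega v)|^2\sin^4(\omega v_1/2)\big]$. Plancherel's theorem gives
$$\|Au\|_2^2=\frac8\pi\int_{\mathbb R}\frac{q(\omega)}{\omega^2}\,d\omega,\qquad\|Bu\|_2^2=\frac8\pi\int_{\mathbb R}\frac{q(\omega)}{\omega^4}\,d\omega .$$

For $3\pi/\eta\le\omega\le6\pi/\eta$, the cube $\omega V_\eta$ has side between $3\pi$ and $6\pi$. It therefore contains a translate of $[\pi/2,3\pi/2]^d$ by a vector in $2\pi\mathbb Z^d$. On that translate $\sin^4(\xi_1/2)\ge1/4$, so $q(\omega)\ge6^{-d}\|u\|_2^2/4$. Both lower bounds follow.

For any $\omega\ne0$, the cube $\omega V_\eta$ is covered by $\lceil\eta|\omega|/\pi\rceil^d$ cubes of side $\pi$. Thus
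$$q(\omega)\le\Big(1+\frac{\pi}{\eta|\omega|}\Big)^d\min\{1,\omega^4\}\,\|u\|_2^2 .$$
For $d=2$, this bound divided by $\omega^2$ is integrable. □

**Reminder of Lemma 3.** *For $d=2$ and $Q\le n\le Q^2$, there is a set $P$ of size $n$ such that every $I\subseteq P$ with $|I|\ge n/25$ has a sign pattern all of whose extensions $u\in[-1,1]^P$ satisfy $\|Au\|_1\ge c\sqrt{nQ}$.*

*Proof of Lemma 3.* Put $s=n/Q\ge1$, and let $\kappa(v,t)$ count the $z\in P$ with $0\le t-2v\cdot z<2v_1$. For each $z_2$, at most one $z_1$ meets this condition. So at most $Q$ points of the whole grid do.

For a uniformly random $P$ of size $n$, the count $\kappa(v,t)$ is hypergeometric with mean at most $s$. Hence $\mathbb E\kappa^2\le s+s^2\le2s^2$. The count vanishes unless $0\le t\le8Q$, so we can fix $P$ with $\|\kappa\|_2^2\le16s^2Q=16sn$.

Write $Au(v,t)=\langle a(v,t),u\rangle$, where $\|a(v,t)\|_2^2=\kappa(v,t)$. By Lemma 2, the eigenvalues of the $n\times n$ matrix $A^*A$ lie in $[c,C]$. Given $I$, let $\sigma$ be uniform in $\{\pm1\}^I$, extend it by zeros, and put $h=A(A^*A)^{-1}\sigma$. The fourth-moment bound for random signs gives
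$$\mathbb E_\sigma\,h(v,t)^4\le3\|(A^*A)^{-1}a(v,t)\|_2^4\le C\kappa(v,t)^2 .$$
We can therefore fix $\sigma$ with $\|h\|_4^4\le Csn$.

For any $u\in[-1,1]^P$ that agrees with $\sigma$ on $I$, Hölder's inequality gives
$$\frac n{25}\le\langle\sigma,u\rangle=\langle h,Au\rangle\le\|h\|_4\|Au\|_{4/3}\le\|h\|_4\|Au\|_1^{1/2}\|Au\|_2^{1/2}.$$
Lemma 2 gives $\|Au\|_2\le C\sqrt n$. Hence $\|Au\|_1\ge cn/\sqrt s=c\sqrt{nQ}$. □

**Reminder of Lemma 4.** *The set $S_R$ has a cover of radius $C_1m^{\gamma-1}$ whose size has logarithm at most $Cm\ln(2+R^d/m)$.*

*Proof of Lemma 4.* Every member of $S_R$ is a sum of $2d$ terms $\pm\frac1m\sum_z\mu_zg_{z,a}$, each with $\mu\ge0$ and $\sum_z\mu_z\le m$. We round each $\mu$ to integers.

First round down to multiples of $2^{-r}$, with $r$ so large that the total loss is at most $1$. Then, for $j=r,\ldots,1$, consider the points whose mass is an odd multiple of $2^{-j}$. There are at most $2^jm$ of them. Color them by Matoušek's theorem, negating the coloring if its total is positive, and add $2^{-j}$ times the color to each mass. The masses stay nonnegative, their sum does not grow, and they become multiples of $2^{-j+1}$.

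Every halfspace sum changes in total by at most $1+C\sum_{j\ge1}2^{-j}(2^jm)^\gamma\le Cm^\gamma$. Inequality (2) now gives the radius. The number of possible results is at most $\binom{(R+1)^d+m}{m}^{2d}$. □

**Reminder of Theorem 4.** *For $d\ge2$ and $\epsilon N\ge1$, $\mathbf{curve}$ error $C\epsilon^{-1}\ln^3(e/\epsilon)(\epsilon N)^{1/2-1/(d+1)}$ is achievable with $\epsilon$-differential privacy.*

*Proof of Theorem 4.* Put $L=\ln(e/\epsilon)$, $Q=(\epsilon N)^{1/(d+1)}$ and $K=Q^d$. Then $N=KQ/\epsilon$, and the target error is $CL^3K^\gamma/\epsilon$.

*a) Scales:* Let $R$ range over $1,2,4,\ldots$, up to the first power of two that is at least $N$. Let $\pi_R$ truncate each coordinate at $R$, with the convention $\pi_{1/2}=0$. Define
$$G_R(X)=\sum_{x\in X}\big(\rho_{\pi_Rx}-\rho_{\pi_{R/2}x}\big).$$
These pieces sum to $F_X$. Adding a user changes $G_R$ by a member of $2S_R$, so $G_R$ takes values in $\operatorname{span}S_R$. Only vectors with $\|x\|_\infty>R/2$ contribute, and there are at most $n_R=\lfloor2N/R\rfloor$ of them.

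For each $R$ set
$$j=\max\{0,\ \log_2(Q/R),\ \log_2(\epsilon R/Q)\},\qquad k=2^{-j}K,\qquad\Lambda=L+j .$$
There are $O(L)$ scales with $j=0$, and $O(1)$ scales in each unit interval of positive $j$. So for a small constant $c$, the budgets $\epsilon_R=c\epsilon/(L(1+j)^2)$ sum to at most $\epsilon$.

The value of $k$ is $KR/Q$ if $R<Q$, is $N/R$ if $R>Q/\epsilon$, and is $K$ otherwise. Thus $k\ge1/2$. From $2^{-j}Q\le R\le2^jQ/\epsilon$ we also get
$$(2R)^d\le ke^{C\Lambda},\qquad n_R\le ke^{C\Lambda}. \tag{3}$$

*b) First Candidates:* Fix $R$. Let $b=\lceil R/Q\rceil$ if $j=0$, and $b=1$ otherwise. Let $U$ be the size of the grid $(b\mathbb Z)^d\cap[0,R]^d$. Let $\mathcal C_0$ consist of the functions $G_R(Y)$, where $Y$ is any multiset of at most $n_R$ grid points.

If $R\le Q/\epsilon$ then $U\le2^dk$, and otherwise $n_R\le2k$. So one of $U$ and $n_R$ is at most $Ck$, and by (3) both are at most $ke^{C\Lambda}$. Hence
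$$\ln|\mathcal C_0|\le\ln\binom{U+n_R}{n_R}\le Ck\Lambda . \tag{4}$$

Truncating the contributing vectors of $X$ at $R$ does not change $G_R$. Rounding them down to the grid then takes at most $d(b-1)n_R\le2dk/\epsilon$ unit steps. So some $h\in\mathcal C_0$ satisfies
$$G_R(X)-h\in(4dk/\epsilon)\,S_R . \tag{5}$$

*c) Refinement:* Let $\ell\ge0$ be the least integer with $k2^{-\ell}\le1$. For $0\le i\le\ell$ and a large constant $C_0$, put
$$m_i=\lceil k2^{-i}\rceil,\quad\tau_i=C_0m_i(\Lambda+i),\quad\epsilon_{R,i}=\frac{\epsilon_R}{2(i+1)^2},\quad D_i=\frac{9\tau_i}{\epsilon_{R,i}} .$$
Let $E_0=0$ and $E_i=E_{i-1}+C_1D_{i-1}m_i^{\gamma-1}$.

Round $i$ selects $h_i\in\mathcal C_i$ by the exponential mechanism, with budget $\epsilon_{R,i}$ and score
$$s_i(X,h)=\min\{D\ge0:\ G_R(X)-h\text{ is within uniform distance }E_i\text{ of }D\,S_R\}.$$
For $i\ge1$ the candidates are $\mathcal C_i=h_{i-1}+D_{i-1}\mathcal N(R,m_i)$.

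Scores are finite because all candidates lie in $\operatorname{span}S_R$. They have sensitivity at most $2$ because $S_R$ is convex and symmetric. The candidate sets depend on $X$ only through earlier outputs. By composition, all rounds at all scales together are $\epsilon$-differentially private.

*d) Accuracy:* For large $C_0$, Lemma 4, (3) and (4) give $\ln|\mathcal C_i|\le\tau_i$ for every $i$. Call round $i$ *successful* if $s_i(X,h_i)\le D_i$.

By (5), the minimum score in round $0$ is at most $\tau_0/\epsilon_{R,0}$. If round $i-1$ is successful, then Lemma 4 supplies a candidate of score zero in round $i$. In either case the round fails with probability at most $e^{-\tau_i}$. The total failure probability is at most
$$\sum_R\sum_{i\ge0}e^{-C_0(L+j+i)}\le CLe^{-C_0L},$$
where this $C$ does not depend on $C_0\ge1$. Fix $C_0$ so large that the bound is at most $1/10$ for all $L\ge1$.

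Suppose that all rounds succeed. We have $m_\ell=1$, $m_{i+1}\ge m_i/2$ and $m_i\le2k2^{-i}$. Since $\gamma>0$,
$$\|G_R(X)-h_\ell\|_\infty\le E_\ell+D_\ell\le C\sum_{i=0}^\ell D_im_i^{\gamma-1}\le\frac C{\epsilon_R}\sum_{i\ge0}(i+1)^2(\Lambda+i)(k2^{-i})^\gamma\le\frac{C\Lambda k^\gamma}{\epsilon_R}.$$
Adding the final estimates over all scales approximates $F_X$ to within
$$\frac{CLK^\gamma}{\epsilon}\sum_R(1+j)^2(L+j)2^{-\gamma j}\le\frac{CL^3K^\gamma}{\epsilon}.$$
Output the $Y\in\mathcal X_N$ whose $F_Y$ is closest to this sum, and apply Fact 1. □

**Reminder of Theorem 5.** *For fixed $d$ and $\epsilon$, $\mathbf{list}$ error $O(\sqrt{N\log N})$ is achievable with $\epsilon$-differential privacy.*

*Proof of Theorem 5.* In this proof and the next, constants may depend on $\epsilon$, we assume $N\ge2$, and we extend $\rho_x$, $\theta_x$ and $g_{x,a}$ to all $x\in\mathbb Z^d$ by the same formulas.

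Pad $X$ with zeros to obtain vectors $x_1,\ldots,x_N$. Release the multiset of the vectors $y_i=x_i+Z_i$, where all noise coordinates are independent and take the value $r\in\mathbb Z$ with probability proportional to $e^{-\epsilon|r|}$. The padded versions of two neighbors can be ordered so that they differ by one in a single entry. The release is therefore $\epsilon$-differentially private.

Put $\alpha_{\pm1}=-e^{-\epsilon}/(1-e^{-\epsilon})^2$ and $\alpha_0=1-2\alpha_1$. By [15, Theorem 2], for every bounded $\psi:\mathbb Z^d\to\mathbb R$, the sum
$$\sum_{\xi\in\{-1,0,1\}^d}\psi(y_i+\xi)\prod_{a=1}^d\alpha_{\xi_a}$$
is an unbiased estimate of $\psi(x_i)$. Apply this to $\psi(x)=\theta_x(v,t)$, and let $W_i(v,t)$ be the error of the estimate. Adding the estimates gives an estimate of $\Phi_X$, whose error at $v$ is
$$\Psi(v)=\int_0^\infty\Big|\sum_iW_i(v,t)\Big|\,dt .$$

The $W_i$ are independent, centered and bounded by $C$. Because the coefficients sum to one, $W_i$ vanishes unless $|t-v\cdot x_i|\le\|Z_i\|_1+d$. Hence
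$$\mathbb EW_i^2\le Ce^{-c|t-v\cdot x_i|},\qquad\int_0^\infty|W_i|\,dt\le C(1+\|Z_i\|_1). \tag{6}$$
The range $t>2N$ contributes $O(\sqrt N)$ to $\mathbb E\Psi(v)$. By Cauchy–Schwarz and $\sum_iv\cdot x_i\le N$, the rest contributes at most
$$C\Big(\int_0^{2N}\frac{dt}{1+t}\Big)^{1/2}\Big(\sum_i\int_0^\infty(1+t)e^{-c|t-v\cdot x_i|}dt\Big)^{1/2}\le C\sqrt{N\ln N}.$$

Now reveal the $Z_i$ one at a time. By (6), the $i$th martingale difference of $\Psi(v)$ is bounded in absolute value by $C(1+\|Z_i\|_1)$, which has a finite exponential moment. So
$$\mathbb Ee^{s(\Psi(v)-\mathbb E\Psi(v))}\le e^{CNs^2}\qquad\text{for }0\le s\le c.$$
Take $s=c\sqrt{\ln N/N}$. Markov's inequality and a union bound show that, with probability at least $19/20$, $\Psi(v)\le C\sqrt{N\ln N}$ for all $v\in\{0,1/N,\ldots,1\}^d$.

Finally, $\int_0^\infty|\theta_x(v,t)-\theta_x(v',t)|\,dt\le\|x\|_1\|v-v'\|_\infty$. Rounding $v$ to the grid thus changes $\Psi$ by at most $\frac CN\sum_i(1+\|x_i\|_1+\|Z_i\|_1)$, which is $O(1)$ with probability at least $19/20$. Output the dataset that best fits the estimate of $\Phi_X$, and apply Fact 1. □

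**Reminder of Theorem 6.** *For fixed $d\ge2$ and $\epsilon$, all guessing curves can be released with $\epsilon$-differential privacy, in polynomial time, with error $N^{1/2-1/(d+1)}\log^{O(1)}N$.*

*Proof of Theorem 6.* Generate the $y_i$ as above with budget $\epsilon/2$. Let $r=\lceil C\ln N\rceil$, and let $x_i'$ be the coordinatewise projection of $x_i$ onto the box $y_i+[-r,r]^d$. With probability at least $19/20$, we have $x_i'=x_i$ for all $i$.

Let $P$ be the set of lattice points in these boxes, and let $n=|P|$. For any $R>0$, a dataset has at most $(R+1)^d+N/R$ distinct vectors. Taking $R=N^{1/(d+1)}$ shows that $n=O(N^{d/(d+1)}\log^dN)$ on the event above.

Walk from each $y_i$ to $x_i'$, one coordinate at a time. Let $\mu_{z,a}$ be the net number of steps from $z$ to $z+e_a$ over all walks. On the same event,
$$F_X=\sum_i\rho_{y_i}+\sum_{a=1}^d\sum_{z\in P}\mu_{z,a}\,g_{z,a}. \tag{7}$$
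For any fixed $y_1,\ldots,y_N$, a user affects only one walk, and so changes $\mu$ by at most $2dr$ in L1 norm.

Chazelle and Welzl [9] showed that $n$ points in $\mathbb R^d$ can be ordered in polynomial time so that every halfspace cuts out a union of $O(n^{1-1/d}\log n)$ intervals. Order $P$ in this way. For each $a$, release the sums of $\mu_{\cdot,a}$ over all dyadic intervals, with independent Laplace noise of scale $O(\log^2N)$, spending the remaining budget $\epsilon/2$. The summary consists of these sums and the multiset of the $y_i$. Its distribution does not depend on the order of the $x_i$, so privacy follows by composition.

Halfspaces cut out $O(n^d)$ subsets of $P$, each a disjoint union of $O(n^{1-1/d}\log^2n)$ dyadic intervals. By Bernstein's inequality and a union bound, with probability at least $19/20$ all halfspace sums are estimated to within $n^\gamma\log^{O(1)}N$.

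Substitute these estimates in (7), using the integral formula for $g_{z,a}$. This approximates $F_X$ uniformly to within $dn^\gamma\log^{O(1)}N$. Each integrand has at most $n+1$ constant pieces, so the approximation can be evaluated in polynomial time. For $\beta\le N$, minimizing $\beta t+F_X(v,t)$ over $t\in\{0,1/N,\ldots,N\}$ gives $\lambda_\beta$ to within $1$, and we apply this minimization to the approximation. For larger $\beta$ we have $\lambda_\beta=\lambda_N$. Since $d\gamma/(d+1)=\frac12-\frac1{d+1}$, the claim follows. □
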